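\documentclass[letterpaper,12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\q}{\mathbf{q}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title[A Short Proof for Triangle Networks]{A Short Proof of the Semialgebraic Description of Jukes-Cantor Triangle Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Whether the hybrid in a triangle of a phylogenetic network can be recognized from DNA sequences is a question that polynomial invariants leave open. Currie et al.\ recently answered it for three leaves under the Jukes-Cantor model. They described each of the three triangle network models by polynomial inequalities and deduced that the network is not generically identifiable. In this work, we give a short proof of both results that needs no computer algebra. After a change of coordinates, the parameterization consists of one free variable and three products of two factors, and its image can be read off directly. The same coordinates show that one of the five defining conditions is redundant, and they give the exact volumes of the models and their intersections.
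\end{abstract}

\maketitle

\section{Introduction}

Phylogenetic networks describe evolutionary histories in which lineages merge as well as split. A model of DNA substitution assigns to each network a family of probability distributions on the site patterns at its leaves. The network can be inferred consistently only to the extent that different networks give different distributions.

Triangles are a persistent exception in the results of this kind. The identifiability theorems of \citet{GL18}, \citet{Gross21} and \citet{Englander25} are stated for triangle-free networks. The more recent theorems of \citet{Brits26} and \citet{Casanellas26} allow triangles, but do not determine which vertex of a triangle is the reticulation. Under the Jukes-Cantor model the three 3-leaf triangle networks have the same Zariski closure, so only inequalities can separate them. Inequalities have been used to tell such a network from a tree \citep{Englander25,Brits26}, and to study triangles under the coalescent model \citep{Allman24}.

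\citet{Currie26} found a complete list of inequalities for the three Jukes-Cantor models (their Theorem~3.1). From it they obtained their main result, that the network is not generically identifiable (their Theorem~3.5). The following example shows how the ambiguity arises.

\begin{example}\label{ex:symmetric}
Take the triangle network whose hybrid is leaf 1. In the notation of Section~\ref{sec:methods}, give the leaf edges Fourier parameter $3/4$, the reticulation edges parameter $2/3$, and the remaining edge parameter $1/2$, and let $\delta=1/2$. The resulting distribution has Fourier coordinates
\[
(q_{\mathtt{ACC}},q_{\mathtt{CAC}},q_{\mathtt{CCA}},q_{\mathtt{CGT}})
=\left(\tfrac{9}{32},\tfrac{9}{32},\tfrac{9}{32},\tfrac{9}{64}\right).
\]
It is unchanged by every permutation of the leaves, so any of the three could be the hybrid. Once the models are known to be open sets, the same is true of all nearby distributions.
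\end{example}

The work in \citet{Currie26} lies in proving the list of inequalities. Necessity is shown by a separate calculation in the parameters for each inequality. For sufficiency, four parameters are expressed as rational functions of a fifth, the formulas are verified by computer algebra, and a sequence of six claims shows that all five can be placed in the required ranges. We know of no other proof.

In this work, we prove both directions at once. We choose coordinates $u_1,u_2,u_3,h$ on the space of distributions, and five parameters that range independently over $(0,1)$, in which the model with hybrid leaf 1 reads
\[
u_1=s,\qquad u_2=a_2r_2,\qquad u_3=a_3r_3,\qquad h=(1-r_2)(1-r_3).
\]
The image is the set where $0<u_1,u_2,u_3<1$ and $0<h<(1-u_2)(1-u_3)$. Clearing denominators gives the inequalities of Currie et al.

Some ingredients come from earlier work. The first step of our reparameterization, which merges $a_1$ and $\delta$ with the parameters of the reticulation edges, is that of \citet{Currie26}, and so is the final passage from open sets to positive measure. The ratios $u_i$ simply invert the usual monomial parameterization of a 3-leaf tree. The numerator of $h$ is the tree invariant that \citet{Englander25} factored and showed to be positive on triangle networks. What we add is the choice of the parameters $r_2,r_3$, which separates the variables. No result of these papers is assumed in our proofs.

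In \textit{Materials and Methods}, we recall the models and introduce the coordinates. In \textit{Results}, we give the reparameterization (Lemma~\ref{lem:reparam}), the semialgebraic description (Theorem~\ref{thm:description}), and the failure of generic identifiability (Theorem~\ref{thm:not-identifiable}). The main argument is complete at that point. We then give two further consequences, for volumes and for inference.

\section{Materials and Methods}\label{sec:methods}

The network models are mixtures of two tree models, so we start with trees. The conventions are those of \citet{Currie26}.

\subsection{Tree Models and the Fourier Coordinates}

In the Jukes-Cantor model, the root state is uniform on $\{\mathtt{A},\mathtt{G},\mathtt{C},\mathtt{T}\}$. An edge of length $t\in(0,\infty)$ has transition matrix $aI+\frac{1-a}{4}J$, where $J$ is the all-ones matrix and $a=e^{-4t/3}\in(0,1)$ is the \emph{Fourier parameter} of the edge. Fourier parameters multiply along paths.

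The discrete Fourier transform is an invertible linear change of coordinates on site-pattern distributions \citep{ES93,SS05}. For three leaves, a Jukes-Cantor distribution is determined by four of the transformed coordinates, which we abbreviate as
\[
\q=(x_1,x_2,x_3,w)=(q_{\mathtt{ACC}},q_{\mathtt{CAC}},q_{\mathtt{CCA}},q_{\mathtt{CGT}}).
\]
Permuting the leaves permutes $x_1,x_2,x_3$ and fixes $w$. A 3-leaf tree whose edges have Fourier parameters $e_1,e_2,e_3$ gives the point
\begin{equation}\label{eq:tree}
\q=(e_2e_3,\;e_1e_3,\;e_1e_2,\;e_1e_2e_3).
\end{equation}

\subsection{Parameterization of the Triangle Networks}

The semi-directed network $\N_1$ consists of a triangle $v_1v_2v_3$, with leaf $i$ joined to $v_i$ by an edge with parameter $a_i$. The reticulation edges $v_2\to v_1$ and $v_3\to v_1$ have parameters $a_4$ and $a_6$, and the edge $v_2v_3$ has parameter $a_5$. With probability $\delta$ a site follows $v_2\to v_1$, and evolves on the tree with $(e_1,e_2,e_3)=(a_1a_4,a_2,a_3a_5)$. Otherwise it evolves on the tree with $(e_1,e_2,e_3)=(a_1a_6,a_2a_5,a_3)$. Writing $\alpha=\delta a_1a_4$ and $\beta=(1-\delta)a_1a_6$, we obtain from \eqref{eq:tree}
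\begin{equation}\label{eq:param}
\begin{aligned}
x_1&=a_2a_3a_5, &\qquad x_2&=a_3(\alpha a_5+\beta),\\
x_3&=a_2(\alpha+\beta a_5), & w&=a_2a_3a_5(\alpha+\beta).
\end{aligned}
\end{equation}
Let $\psi$ be the map sending $\theta=(a_1,\ldots,a_6,\delta)\in(0,1)^7$ to this point. Its image is the model $\M_1\subseteq\mathbb{R}^4$. The model $\M_i$ of the network $\N_i$ with hybrid leaf $i$ is obtained from $\M_1$ by exchanging $x_1$ and $x_i$.

\subsection{Ratio Coordinates}

Call $\q$ \emph{positive} if its four entries are positive, as they are on each $\M_i$. For positive $\q$, define
\begin{equation}\label{eq:coords}
u_i=\frac{w}{x_i}\quad(i=1,2,3),\qquad h=1-\frac{w^2}{x_1x_2x_3}.
\end{equation}
These numbers determine $\q$, since $w=u_1u_2u_3/(1-h)$ and $x_i=w/u_i$. For the tree \eqref{eq:tree}, we have $u_i=e_i$ and $h=0$. Thus the $u_i$ play the role of leaf edge parameters, and $h$ measures the departure from a tree.

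\section{Results}

We first rewrite the parameterization in the coordinates \eqref{eq:coords}. Throughout, $\{i,j,k\}=\{1,2,3\}$.

\subsection{Reparameterization of the Numerical Parameters}

Given $\theta\in(0,1)^7$, put $s=\alpha+\beta$ and $\lambda=\alpha/s$, and let
\[
b=(1-\lambda)\Big(\frac1{a_5}-1\Big),\qquad
c=\lambda\Big(\frac1{a_5}-1\Big),\qquad
r_2=\frac1{1+b},\qquad r_3=\frac1{1+c}.
\]

\begin{lemma}\label{lem:reparam}
As $\theta$ ranges over $(0,1)^7$, the tuple $(s,a_2,a_3,r_2,r_3)$ ranges over exactly $(0,1)^5$. The point $\psi(\theta)$ has coordinates
\begin{equation}\label{eq:normal}
u_1=s,\qquad u_2=a_2r_2,\qquad u_3=a_3r_3,\qquad h=(1-r_2)(1-r_3).
\end{equation}
\end{lemma}

\begin{proof}
The pair $(s,\lambda)$ depends only on $a_1,a_4,a_6,\delta$ and lies in $(0,1)^2$. Every value is attained, by taking $a_1=a_4=a_6=\sqrt{s}$ and $\delta=\lambda$. The map $(\lambda,a_5)\mapsto(b,c)$ is a bijection from $(0,1)^2$ to $(0,\infty)^2$, with inverse $\lambda=c/(b+c)$, $a_5=1/(1+b+c)$. This proves the first statement.

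Since $\alpha a_5+\beta=sa_5(1+b)$ and $\alpha+\beta a_5=sa_5(1+c)$, dividing $w$ by each $x_i$ in \eqref{eq:param} gives the formulas for $u_1,u_2,u_3$. Finally,
\[
h=1-\frac{u_2u_3}{x_1}=1-\frac{r_2r_3}{a_5}
=1-\frac{1+b+c}{(1+b)(1+c)}
=\frac{b}{1+b}\cdot\frac{c}{1+c}=(1-r_2)(1-r_3).\qedhere
\]
\end{proof}

\subsection{A Semialgebraic Description of the Models}

The equivalence of (a) and (c) below, together with the inequalities \eqref{eq:extra}, is Theorem~3.1 of \citet{Currie26}.

\begin{theorem}[Semialgebraic description of $\M_1$]\label{thm:description}
For $\q=(x_1,x_2,x_3,w)\in\mathbb{R}^4$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\q\in\M_1$.
\item[(b)] $\q$ is positive, $u_1,u_2,u_3<1$, and $0<h<(1-u_2)(1-u_3)$.
\item[(c)] $\q$ satisfies
\begin{align}
0<x_1,x_2,x_3,w&<1,\label{eq:box}\\
x_1-w&>0,\label{eq:linear}\\
w-x_1x_2&>0,\label{eq:redundant}\\
x_1x_2x_3-w^2&>0,\label{eq:cubic}\\
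w+x_1(w-x_2-x_3)&>0.\label{eq:hybrid}
\end{align}
\end{enumerate}
Every point of $\M_1$ also satisfies
\begin{equation}\label{eq:extra}
x_2-w>0,\qquad x_3-w>0,\qquad w-x_1x_3>0.
\end{equation}
The equivalence remains true if \eqref{eq:redundant} is omitted from \textup{(c)}.
\end{theorem}

\begin{proof}
All three conditions require $\q$ to be positive, so we assume this.

\smallskip
\noindent\emph{Equivalence of \textup{(a)} and \textup{(b)}.}
In \eqref{eq:normal}, the condition $a_j<1$ says that $r_j>u_j$, for $j=2,3$. So by Lemma~\ref{lem:reparam}, $\q\in\M_1$ if and only if $u_1<1$ and
\[
h=(1-r_2)(1-r_3)\quad\text{for some } r_2\in(u_2,1),\ r_3\in(u_3,1).
\]
The two intervals are nonempty exactly when $u_2,u_3<1$. In that case the values of the product are exactly the numbers strictly between $0$ and $(1-u_2)(1-u_3)$.

\smallskip
\noindent\emph{Equivalence of \textup{(b)} and \textup{(c)}.}
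Multiplication by $x_1x_2x_3/w$ sends $1-h$ to $w$, sends $u_k$ to $x_ix_j$, and sends $u_ju_k$ to $x_iw$. Together with \eqref{eq:coords}, this gives
\begin{equation}\label{eq:dictionary}
\begin{aligned}
u_i<1 &\iff x_i-w>0,\\
h>0 &\iff x_1x_2x_3-w^2>0,\\
h<1-u_k &\iff w-x_ix_j>0,\\
h<(1-u_j)(1-u_k) &\iff w+x_i(w-x_j-x_k)>0.
\end{aligned}
\end{equation}
If (b) holds, then $h<1-u_2$ and $h<1-u_3$, so \eqref{eq:dictionary} yields all of \eqref{eq:linear}--\eqref{eq:extra}. In particular, $x_1x_j<w<\min(x_1,x_j)$ for $j=2,3$, which gives the upper bounds in \eqref{eq:box}.

Conversely, assume (c) without \eqref{eq:redundant}. By \eqref{eq:dictionary}, $u_1<1$ and $0<h<(1-u_2)(1-u_3)$. Hence $u_2$ and $u_3$ are both less than $1$ or both greater than $1$. Since $u_2u_3=(1-h)x_1<1$, they are both less than $1$, and (b) holds.
\end{proof}

The proof also supplies parameters for a given $\q\in\M_1$. Choose any point of the hyperbola $(1-r_2)(1-r_3)=h$ in the rectangle $(u_2,1)\times(u_3,1)$, set $s=u_1$, $a_2=u_2/r_2$ and $a_3=u_3/r_3$, and invert the substitutions as in the proof of Lemma~\ref{lem:reparam}.

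\subsection{Model Intersections and Implications for Identifiability}

Permuting the leaves permutes the $u_i$ and fixes $h$. Therefore
\begin{equation}\label{eq:allmodels}
\M_i=\{\q \text{ positive}:\ u_1,u_2,u_3<1,\ \ 0<h<(1-u_j)(1-u_k)\}.
\end{equation}
The three models are open subsets of $\mathbb{R}^4$, and they differ only in the upper bound on $h$. The first statement of the next corollary is Theorem~3.2 of \citet{Currie26}.

\begin{corollary}[Distinguishability criteria]\label{cor:criteria}
Let $\q\in\M_i$. Then $\q\in\M_j$ if and only if $h<(1-u_i)(1-u_k)$, that is, if and only if $w+x_j(w-x_i-x_k)>0$. In particular, $\q\in\M_j$ whenever $x_j\le x_i$.
\end{corollary}

\begin{proof}
The criterion follows from \eqref{eq:allmodels} and \eqref{eq:dictionary}. If $x_j\le x_i$, then $u_j\ge u_i$, so $h<(1-u_j)(1-u_k)\le(1-u_i)(1-u_k)$.
\end{proof}

The network is \emph{generically identifiable} if the parameters of each model that map into another model form a set of Lebesgue measure zero. We can now prove Theorem~3.5 of \citet{Currie26}, along with a three-model form of their Lemma~3.4. Bars denote Euclidean closures.

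\begin{theorem}\label{thm:not-identifiable}
The sets $\M_1\cap\M_2\cap\M_3$ and $\M_1\setminus(\overline{\M}_2\cup\overline{\M}_3)$ are nonempty and open in $\mathbb{R}^4$, and the preimage of each under $\psi$ has positive measure. In particular, the site-pattern distribution does not generically identify the semi-directed topology of a 3-leaf Jukes-Cantor triangle network.
\end{theorem}

\begin{proof}
Both sets are open because the models are. By \eqref{eq:allmodels}, the point with $u_1=u_2=u_3=\frac12$ and $h=\frac19$ lies in all three models; it is the point of Example~\ref{ex:symmetric}. The point with $(u_1,u_2,u_3)=(\frac45,\frac12,\frac12)$ and $h=\frac15$ lies in $\M_1$, since $\frac15<\frac14$. It has a neighborhood disjoint from $\M_2$ and $\M_3$, since $\frac15>\frac1{10}$. As $\psi$ is continuous with image $\M_1$, both preimages are nonempty open subsets of $(0,1)^7$, and so have positive measure.
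\end{proof}

\subsection{The Volume of Model Intersections}

\citet{Currie26} estimated by simulation that one model, the intersection of two, and the intersection of all three have volumes about $0.00464$, $0.00184$ and $0.00147$. The description \eqref{eq:allmodels} gives the exact values. We defer the integration to Appendix~\ref{app:volumes}.

\begin{corollary}\label{cor:volumes}
With respect to Lebesgue measure in the coordinates $(x_1,x_2,x_3,w)$,
\[
\vol(\M_i)=\frac1{216},\qquad
\vol(\M_i\cap\M_j)=\frac1{540},\qquad
\vol(\M_1\cap\M_2\cap\M_3)=\frac{749}{270}-4\log 2 .
\]
\end{corollary}

These are approximately $0.004630$, $0.001852$ and $0.001485$. By inclusion-exclusion, about $47.9\%$ of each model is shared with another, as was found in the simulation.

\subsection{Implications for Network Inference}

The coordinate $x_i$ depends only on the two leaves other than $i$, and it decreases as the probability that they differ at a site increases. Corollary~\ref{cor:criteria} thus gives a simple rule. A distribution can single out leaf $i$ as the hybrid only if the other two leaves are strictly the most divergent of the three pairs.

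For example, in the ghost-lineage scenario of \citet[Section~3.5]{Currie26}, the molecular clock imposes $a_2=a_1a_4$ and $a_6=a_4a_5$. Then \eqref{eq:param} gives $x_2=a_1a_3a_4a_5=x_1$, so $\q\in\M_1\cap\M_2$. This recovers their theorem that the hybrid cannot be distinguished in that scenario.

\section{Discussion}

In the coordinates \eqref{eq:coords}, the tree model is the open unit cube of values $(u_1,u_2,u_3)$ at height $h=0$. Each triangle network model is the region strictly between this cube and the graph of a product $(1-u_j)(1-u_k)$. The three regions rest on the same base, so all three contain the points just above it. The hybrid can be determined exactly when $h$ lies below only one of the three graphs. This also explains inequality \eqref{eq:hybrid}. It says that the departure $h$ from a tree is bounded by the product of the quantities $1-u_2$ and $1-u_3$, which measure the apparent amounts of substitution on the edges to the two non-hybrid leaves.

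Our argument uses the fact that each Jukes-Cantor edge carries a single parameter. Analogous ratios can be formed for the Kimura models, but we have not shown that they separate the variables there.

\begin{thebibliography}{99}

\bibitem[Allman et~al.(2024)]{Allman24}
Allman, E.~S., H.~Ba\~nos, M.~Garrote-L\'opez, and J.~A. Rhodes. 2024. Identifiability of level-1 species networks from gene tree quartets. Bull. Math. Biol. 86:110.

\bibitem[Brits et~al.(2026)]{Brits26}
Brits, J., N.~Holtgrefe, L.~van Iersel, and S.~Martin. 2026. On tree-network distinguishability and full identifiability of phylogenetic networks. arXiv:2607.12919.

\bibitem[Casanellas et~al.(2026)]{Casanellas26}
Casanellas, M., J.~Fern\'andez-S\'anchez, E.~Gross, B.~Hollering, and S.~Sullivant. 2026. Phylogenetic networks evolving under equivariant models. arXiv:2612.22781.

\bibitem[Currie et~al.(2026)]{Currie26}
Currie, B., A.~K. Englander, J.~A. Esparza-Lozano, E.~Gross, M.~Hill, C.~Long, D.~Olds, K.~O'Connor, U.~Ranasinghe, and C.~Sum. 2026. Semialgebraic conditions for identifying triangles in phylogenetic networks. arXiv:2606.26673.

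\bibitem[Englander et~al.(2025)]{Englander25}
Englander, A.~K., M.~Frohn, E.~Gross, N.~Holtgrefe, L.~van Iersel, M.~Jones, and S.~Sullivant. 2025. Identifiability of phylogenetic level-2 networks under the Jukes-Cantor model. bioRxiv preprint.

\bibitem[Evans and Speed(1993)]{ES93}
Evans, S.~N. and T.~P. Speed. 1993. Invariants of some probability models used in phylogenetic inference. Ann. Stat. 21:355--377.

\bibitem[Gross and Long(2018)]{GL18}
Gross, E. and C.~Long. 2018. Distinguishing phylogenetic networks. SIAM J. Appl. Algebra Geom. 2:72--93.

\bibitem[Gross et~al.(2021)]{Gross21}
Gross, E., L.~van Iersel, R.~Janssen, M.~Jones, C.~Long, and Y.~Murakami. 2021. Distinguishing level-1 phylogenetic networks on the basis of data generated by Markov processes. J. Math. Biol. 83:1--24.

\bibitem[Sturmfels and Sullivant(2005)]{SS05}
Sturmfels, B. and S.~Sullivant. 2005. Toric ideals of phylogenetic invariants. J. Comput. Biol. 12:457--481.

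\end{thebibliography}

\appendix

\section{Proof of Corollary~\ref{cor:volumes}}\label{app:volumes}

Put $\kappa=1-h$. The map $(u_1,u_2,u_3,\kappa)\mapsto\q$ and its inverse are both given by Laurent monomials, so its exponent matrix has determinant $\pm1$. The absolute value of its Jacobian is therefore
\[
\frac{x_1x_2x_3w}{u_1u_2u_3\kappa}=\frac{(u_1u_2u_3)^2}{\kappa^5}.
\]
Substituting $u_i=1/(1+t_i)$ with $t\in(0,\infty)^3$, the volume element becomes $(u_1u_2u_3)^4\kappa^{-5}\,d\kappa\,dt$, and $\M_1$ is given by $u_2u_3(1+t_2+t_3)<\kappa<1$. Integrating over $\kappa$ leaves the density $(f-g)/4$, where
\[
f=(1+t_1)^{-4}(1+t_2+t_3)^{-4},\qquad g=\prod_{i=1}^3(1+t_i)^{-4}.
\]

For $m=1,2,3$, let $D_m\subseteq(0,\infty)^3$ be the region where $t_1=\max(t_1,\ldots,t_m)$. Over $D_m$ we have $x_j\le x_1$ for $j\le m$, so by Corollary~\ref{cor:criteria} the set $\M_1\cap\cdots\cap\M_m$ coincides there with $\M_1$. The function $g$ is symmetric with total integral $1/27$. By symmetry in the first $m$ leaves,
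\begin{equation}\label{eq:volume}
\vol(\M_1\cap\cdots\cap\M_m)=\frac14\Big(m\int_{D_m}f\,dt-\frac1{27}\Big).
\end{equation}
For $m=1$ the integral factors. For $m=2$ we integrate first over $t_1$ and $t_3$, and for $m=3$ first over $t_2$ and $t_3$. This gives
\begin{align*}
\int_{D_1}f\,dt&=\frac13\cdot\frac16=\frac1{18},\\
\int_{D_2}f\,dt&=\frac19\int_0^\infty\frac{dt_2}{(1+t_2)^{6}}=\frac1{45},\\
\int_{D_3}f\,dt&=\frac16\int_0^\infty\frac1{(1+t_1)^{4}}\Big(1-\frac2{(1+t_1)^{2}}+\frac1{(1+2t_1)^{2}}\Big)dt_1
=\frac16\Big(\frac13-\frac25+K\Big),
\end{align*}
where the substitution $v=(1+2t_1)/(1+t_1)$ yields
\[
K=\int_0^\infty\frac{dt_1}{(1+t_1)^4(1+2t_1)^2}=\int_1^2\frac{(2-v)^4}{v^2}\,dv=\frac{67}{3}-32\log2 .
\]
Inserting these values in \eqref{eq:volume} gives $\frac1{216}$, $\frac1{540}$ and $\frac{749}{270}-4\log2$. \qed

\end{document}
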